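# A short proof of Marton's private-message inner bound for $m$ receivers, with an application to multi-pair bi-directional relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-pair bi-directional relay network, one relay must serve many receivers at once. Kim, Smida and Devroye build their achievable rate regions for this network on an extension of Marton's inner bound to $m$ receivers with private messages. We revisit that theorem for discrete memoryless channels with finite alphabets, and give 1) a self-contained proof of the full theorem that uses only the union bound, the weak law of large numbers and the inequality $P[A\mid G]\le P[A]/P[G]$, 2) a channel on which each of the six network-coded relay regions in their paper contains unachievable rates, and 3) a corrected region for the two-phase network-coded protocol, proved by the same method.

## I. Introduction

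### A. Goal and motivation

Kim, Smida and Devroye [1] study a base station that exchanges messages with $m$ terminals through a half-duplex relay. Apart from a sequential baseline, all of their achievable regions rest on their Theorem 1, which extends Marton's inner bound [2] to $m$ receivers. We take this as the main theorem of [1], and our goal is to prove it with as little machinery as possible.

The difficulty lies at the encoder. It must choose one word from each of $m$ independent random bins, so that a single channel input conveys all $m$ words. Different candidate tuples share words and are therefore dependent.

We avoid estimating this dependence. Our encoder picks the tuple that is least likely to be lost in the channel. To analyze it, we add to the bins a fresh sample from the target distribution. The encoder now does at least as well as the sample. Yet it rarely uses any added word, because otherwise part of the sample could be guessed more often than its entropy allows. So the encoder was already doing that well before the sample was added.

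### B. Related work

Earlier proofs differ in how they treat the dependence between candidates.

1. **Second moments:** El Gamal and van der Meulen [3] count typical pairs of codewords and apply Chebyshev's inequality. For $m$ receivers this becomes the multivariate covering lemma [4, Lemma 8.2], [5], whose variance has a term for each way in which two tuples can overlap. Liu, Yassaee and Verdú [6] streamline the calculation with a truncated, weighted count and sharpen it with Talagrand's inequality. The proof in [1] also uses a variance, but it treats distinct tuples as independent and so omits the overlap terms.

2. **Successive encoding:** Encoding the users in turn reaches the corner points of the region [4, Ch. 8]. Li and El Gamal [7] indicate a two-receiver proof of this kind from their strong functional representation lemma and the channel coding theorem. The remaining points need a description of the corners and time sharing.

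3. **Sampling and approximation:** Yassaee, Aref and Gohari give a two-receiver proof with stochastic encoders and decoders, applying Jensen's inequality to a product of random ratios [8]. Their random-binning framework [9] approximates the law of the bin indices in total variation, applies Slepian–Wolf decoding and then removes a shared index. Other two-receiver proofs use resolvability [10] or a generalized Poisson matching lemma [11].

We borrow the following ideas.

- Adding a random member of a family to a random set is the central device in proofs of the spread lemma [12]–[14]. The closest argument to ours is the minimum-fragment step of Park and Pham [15, Lemma 2.1]. They add only the needed part of the member, and locate that part inside a canonically chosen solution. Our Lemma 7 adapts this step to costs.
- We bin the whole sequence space and state the rate conditions through entropies, as in [9]. Threshold decoding is classical.
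- In the relay application we index words by pairs of messages, as in [16]. For capacity results with message side information and two receivers, see [17].

We are not aware of an earlier use of the fragment argument for Marton's bound.

### C. Our contributions

1. We prove [1, Theorem 1] for every $m$ and every finite-alphabet distribution. The encoder's least-risk choice itself serves as the canonical solution, so we bound its risk directly and never show that it is typical. This removes the variance calculation and the typicality lemmas of the standard proof. It also needs no time sharing, convexity inequality, approximation of distributions or earlier coding theorem. Section III and Appendix A contain the whole proof.

2. We show that Theorems 4, 6, 7, 10, 12 and 14 of [1], which combine Marton coding with network coding, are false as stated. The regions without network coding are unaffected.

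3. We prove a replacement for [1, Theorem 4]. It contains the original region whenever the auxiliary random variables are independent. We do not repair the other five theorems.

### D. Outline

Section II fixes notation. Section III proves the extended Marton bound. Section IV gives achievable regions for the relay network, and Section V gives an outer bound and the counterexample. Section VI concludes. The lemma for the main theorem and the proof of the corrected region are in the Appendices.

## II. Preliminaries

### A. Notations and Definitions

All alphabets are finite, channels are memoryless, and logarithms are to base 2. Let $\mathcal B=\{1,\dots,m\}$. For $S\subseteq\mathcal B$ write $\bar S=\mathcal B\setminus S$, $U_S=(U_i)_{i\in S}$ and $S(i)=\{j\in S:j<i\}$. For a real vector $\rho$ write $\rho(S)=\sum_{i\in S}\rho_i$.

Messages are independent. At block length $n$, a message of rate $R\ge0$ is uniform on $\lfloor 2^{nR}\rfloor$ values. Rates are achievable if the average error probability can be made to vanish as $n\to\infty$. An achievable region is the closure of a set of achievable rates.

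Boldface letters denote words of length $n$, and $p$ evaluated on words is the product distribution. Undefined conditional probabilities are set to zero. If $(\mathbf V,\mathbf Z)$ consists of $n$ independent copies of $(V,Z)$, the weak law of large numbers gives

$$-\tfrac1n\log p(\mathbf V\mid\mathbf Z)\to H(V\mid Z)\quad\text{in probability}. \tag{1}$$

For jointly distributed $U_1,\dots,U_m,Y_1,\dots,Y_m$ define

$$F(S):=\sum_{i\in S}\big[I(U_i;Y_i)-I(U_i;U_{S(i)})\big]=H(U_S)-\sum_{i\in S}H(U_i\mid Y_i), \tag{2}$$

where the equality is the chain rule.

### B. Protocols

The relay network has a base station $0$, terminals $\mathcal B$ and a relay $\mathsf r$. Let $\mathcal M=\mathcal B\cup\{0\}$. For each $i\in\mathcal B$, node $0$ sends node $i$ a message $W_{0,i}$ of rate $R_{0,i}$, and node $i$ sends node $0$ a message $W_{i,0}$ of rate $R_{i,0}$. The messages from a set $S$ to a set $T$ are denoted $W_{S,T}$, and their total rate is $R_{S,T}$. Each node decodes from its channel outputs and its own messages.

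Phase $\ell$ occupies a fixed fraction $\Delta_\ell$ of the block. In all four protocols of [1], the relay transmits alone in the last phase. The earlier phases are as follows.

- **FMABC:** all nodes of $\mathcal M$ transmit together.
- **PMABC:** node $0$ transmits together with each terminal in turn.
- **FTDBC:** the nodes of $\mathcal M$ transmit one at a time.
- **PTDBC:** node $0$ transmits, and then all terminals transmit together.

The suffixes N, R and C indicate network coding, random binning and terminal cooperation. The cooperative variants repeat their schedule over several slots.

## III. Extension of Marton's inner bound

**Theorem 1** ([1, Theorem 1]). *Let $p(y_1,\dots,y_m\mid x)$ be a discrete memoryless broadcast channel, and let $p(u_1,\dots,u_m,x)$ be any distribution on finite alphabets. Private-message rates $(R_1,\dots,R_m)$ are achievable if*

$$\sum_{i\in S}R_i<\sum_{i\in S}\big[I(U_i;Y_i)-I(U_i;U_{S(i)})\big]\qquad\text{for all nonempty }S\subseteq\mathcal B. \tag{3}$$

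*Hence the closure of the set of such points, over all distributions, is an achievable region.*

*Proof.* Put $\rho_i=R_i+H(U_i\mid Y_i)+2\epsilon$. By (2) and (3), we can fix $\epsilon>0$ so small that

$$\rho(S)\le H(U_S)-2\epsilon\qquad\text{for all nonempty }S. \tag{4}$$

*Random code generation:* Give each message $w_i$ of receiver $i$ a bin $B_i(w_i)\subseteq\mathcal U_i^n$ that contains each word with probability $2^{-n\rho_i}$. All these choices are independent, so bins may overlap. For each output word define the nonrandom list

$$L_i(\mathbf y_i)=\big\{\mathbf u_i:\ p(\mathbf u_i\mid\mathbf y_i)\ge 2^{-n(H(U_i\mid Y_i)+\epsilon)}\big\}.$$

It has at most $2^{n(H(U_i\mid Y_i)+\epsilon)}$ elements.

*Encoding:* Define the *risk* of a tuple $\mathbf u=(\mathbf u_1,\dots,\mathbf u_m)$ by

$$c(\mathbf u)=\min_{\mathbf x}P\big[\mathbf u_i\notin L_i(\mathbf Y_i)\text{ for some }i\ \big|\ \mathbf x\text{ is sent}\big].$$

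The encoder selects the tuple of least risk in $B_1(w_1)\times\dots\times B_m(w_m)$ and sends the minimizing $\mathbf x$. Ties are broken in fixed orders. If the product is empty, it sends a fixed word.

*Decoding:* Receiver $i$ outputs the unique message whose bin meets $L_i(\mathbf y_i)$, if there is one.

*Error analysis:* Fix the messages. An error requires one of the following events.

- $E_0$: the product is empty, or some selected word is missing from its receiver's list.
- $E_i$, for $i\in\mathcal B$: the bin of a wrong message meets the list of receiver $i$.

The bins of wrong messages are independent of the channel outputs. The union bound therefore gives

$$P[E_i]\le 2^{nR_i}\,2^{n(H(U_i\mid Y_i)+\epsilon)}\,2^{-n\rho_i}=2^{-n\epsilon}.$$

The probability of $E_0$ is the expected least risk, with an empty product counted as risk 1. Let $(\mathbf U,\mathbf X,\mathbf Y)$ now consist of $n$ independent draws from $p(u_1,\dots,u_m,x)\,p(y_1,\dots,y_m\mid x)$. Lemma 7 in Appendix A, with $\theta_i=2^{-n\rho_i}$ and $\gamma=2^{-n\epsilon}$, together with (4), gives

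$$P[E_0]\le \mathbb E\,c(\mathbf U)+\sum_{S\ne\emptyset}\Big(2^{-n\epsilon}+P\big[p(\mathbf U_S)>2^{-n(H(U_S)-\epsilon)}\big]\Big).$$

Taking $\mathbf x=\mathbf X$ in the definition of risk shows that $\mathbb E\,c(\mathbf U)\le\sum_iP[\mathbf U_i\notin L_i(\mathbf Y_i)]$. By (1), every term tends to zero. The error probability averaged over codes and messages thus vanishes, and for each $n$ some code does at least as well as the average. ∎

## IV. Achievable rate regions

For the transmissions to the relay we use the multiple-access coding theorem [4, Ch. 4]. It states that, for any input distribution $p(q)\prod_jp(x_j\mid q)$, independent messages can be decoded from $Y$ if every nonempty set $S$ of senders has total rate below $I(X_S;Y\mid X_{S^c},Q)$.

### A. Protocols without network coding

The regions of [1, Theorems 3, 5, 9 and 13] follow in the way indicated there. The multiple-access theorem, applied to each phase before the last, lets the relay decode every message. The relay then applies Theorem 1 to the $m+1$ receivers in $\mathcal M$, treating $W_{\mathcal B,\{0\}}$ as one message for node $0$.

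### B. FMABC-N Protocol

We now let each receiver use its knowledge of its own messages.

**Theorem 2.** *Consider the FMABC protocol on a discrete memoryless network with finite alphabets. Fix $p(q)\prod_{i\in\mathcal M}p(x_i\mid q)$ in phase 1 and $p(u_1,\dots,u_m,x_{\mathsf r})$ in phase 2, and compute $F$ in phase 2. Rates are achievable if*

$$R_{S,\mathcal M}<\Delta_1 I(X_S;Y_{\mathsf r}\mid X_{\mathcal M\setminus S},Q)\qquad\text{for }\emptyset\ne S\subseteq\mathcal M, \tag{5}$$

$$R_{\{0\},S}<\Delta_2F(S)\qquad\text{for }\emptyset\ne S\subseteq\mathcal B, \tag{6}$$

$$R_{\{0\},S}+R_{\bar S,\{0\}}<\Delta_2\big[F(S)+I(X_{\mathsf r};Y_0\mid U_S)\big]\qquad\text{for }S\subsetneq\mathcal B. \tag{7}$$

The proof is in Appendix B.

**Remark 3.** In place of (7), Theorem 4 of [1] requires

$$R_{T,\{0\}}<\Delta_2I(U_T;Y_0,U_{\bar T})\qquad\text{for }\emptyset\ne T\subseteq\mathcal B. \tag{8}$$

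If the $U_i$ are independent, then $I(U_T;Y_0,U_{\bar T})=I(U_T;Y_0\mid U_{\bar T})\le I(X_{\mathsf r};Y_0\mid U_{\bar T})$. In that case (6) and (8) imply (7), with $S=\bar T$, and the original statement holds. The next section shows that it can fail for dependent $U_i$.

## V. Outer Bounds

### A. Nodes that hear only the relay

**Theorem 4.** *Suppose that the relay transmits alone during a fraction $\Delta$ of the channel uses, scheduled in advance, and that the nodes of $\mathcal M$ observe nothing at other times. For any achievable rates there is a $p(x_{\mathsf r})$ such that, for all $S\subseteq\mathcal B$,*

$$R_{\{0\},S}\le\Delta I(X_{\mathsf r};Y_S),\qquad R_{\{0\},S}+R_{\bar S,\{0\}}\le\Delta I(X_{\mathsf r};Y_0,Y_S). \tag{9}$$

*Proof.* Give an observer $Z=(W_{S,\{0\}},W_{\{0\},\bar S})$. From $\mathbf Y_S$ it can run the decoders of the nodes in $S$ and recover $W_{\{0\},S}$. It then knows all the messages sent by node $0$, so from $\mathbf Y_0$ it can also recover $W_{\bar S,\{0\}}$. By Fano's inequality,

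$$
\begin{aligned}
n\big(R_{\{0\},S}+R_{\bar S,\{0\}}\big)&\le I(W_{\{0\},S},W_{\bar S,\{0\}};\mathbf Y_0,\mathbf Y_S\mid Z)+o(n)\\
&\le\sum_k I(X_{\mathsf r,k};Y_{0,k},Y_{S,k})+o(n),
\end{aligned}
$$

where $k$ runs over the relay's channel uses. The second step holds because, given $X_{\mathsf r,k}$, the outputs at time $k$ are independent of the messages and the past. In the same way, $nR_{\{0\},S}\le\sum_kI(X_{\mathsf r,k};Y_{S,k})+o(n)$.

By concavity, these bounds remain valid when the law of each $X_{\mathsf r,k}$ is replaced by its average over $k$. A convergent subsequence of these averages gives (9). ∎

**Remark 5.** The hypothesis always holds under FMABC. If $Y_1,\dots,Y_m$ are functions of $X_{\mathsf r}$, the choice $U_i=Y_i$ makes the right-hand sides of (6) and (7) equal to those of (9).

### B. The network-coded regions of [1]

**Theorem 6.** *There is a finite-alphabet network with $m=2$ for which each region in [1, Theorems 4, 6, 7, 10, 12 and 14] contains a point outside the closure of the achievable rates.*

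*Proof.* Let the relay's input be one bit, received without noise by nodes $0$, $1$ and $2$. These nodes hear nothing else. Theorem 4 with $S=\{2\}$ gives, for any phase durations,

$$R_{0,2}+R_{1,0}\le1. \tag{10}$$

Let the relay receive the input of every transmitting node separately and without noise. In the notation of [1], take $X_0=(V_{01},V_{02})$, where $V_{01},V_{02},X_1,X_2$ are independent uniform 12-bit strings. Let $U_1=U_2=X_{\mathsf r}$ be a uniform bit and let $Q$ be constant. In the two cooperative theorems, take empty cooperation sets, $V_{i1}=X_i$, and constant $V_{i2}$ and $\hat Y_i$. The cooperation terms then vanish and the side conditions are vacuous.

Give the relay's phase duration $2/3$, and divide the remaining time equally among the other phases, of which there are at most three. Every constraint for decoding at the relay has right-hand side at least $12/9$. All direct-link terms vanish, as does $I(V_{01};V_{02})$. Moreover,

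$$F(T)=I(U_T;Y_0,U_{\bar T})=1\qquad\text{for all nonempty }T\subseteq\{1,2\}.$$

In each of the six theorems the remaining constraints therefore reduce to

$$R_{0,1}+R_{0,2}<\tfrac23,\qquad R_{1,0}+R_{2,0}<\tfrac23 .$$

The point $R_{0,2}=R_{1,0}=0.6$, $R_{0,1}=R_{2,0}=0$ meets all of these constraints and violates (10). ∎

The gap in [1] arises in the error analysis at node $0$. A competing word is treated there as independent of the other users' words, although the encoder has selected it to be jointly typical with them.

## VI. Conclusion

We proved Marton's private-message inner bound for finite alphabets and any number of receivers by comparing the encoder's best choice with one added sample. The same comparison gives a corrected FMABC-N region. The other five network-coded regions of [1] also need correction, which we leave for future work.

## Appendix A: Lemma for Theorem 1

**Lemma 7.** *Let $V=(V_1,\dots,V_k)$ have distribution $p$ on a finite set $\mathcal A_1\times\dots\times\mathcal A_k$, and let $c$ map this set to $[0,1]$. Form $B_i\subseteq\mathcal A_i$ by including each element with probability $\theta_i\in(0,1]$, with all choices independent. Let $c^\ast$ be the minimum of $c$ on $B_1\times\dots\times B_k$, or 1 if this product is empty. Write $\theta_S=\prod_{i\in S}\theta_i$. Then for every $\gamma>0$,*

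$$\mathbb E\,c^\ast\le\mathbb E\,c(V)+\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}\Big(\gamma+P\big[p(V_S)>\gamma\theta_S\big]\Big).$$

*Proof.* Order all tuples by increasing $c$, breaking ties once and for all. For $B=(B_1,\dots,B_k)$, let $\phi(B)$ be the first tuple in the product. Statements about $\phi(B)$ count as false when the product is empty. Draw $V$ independently of $B$, and obtain $B^S$ from $B$ by adding $V_i$ to $B_i$ for each $i\in S$.

Add all the $V_i$, and let $v^\ast$ be the first tuple in the enlarged product. Then $c(v^\ast)\le c(V)$. Put $S=\{i:v^\ast_i=V_i\}$. The tuple $v^\ast$ already lies in the smaller product given by $B^S$, so $v^\ast=\phi(B^S)$. If $S$ is empty, then $c^\ast\le c(V)$. Otherwise $\phi(B^S)_S=V_S$ for a nonempty $S$. Hence

$$\mathbb E\,c^\ast\le\mathbb E\,c(V)+\sum_{S\ne\emptyset}P\big[\phi(B^S)_S=V_S\big]. \tag{11}$$

Now fix a nonempty $S$. Given $V_S=v_S$, the law of $B^S$ is that of $B$ conditioned on the event $\{v_i\in B_i\text{ for all }i\in S\}$, which has probability $\theta_S$. Therefore

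$$P\big[\phi(B^S)_S=V_S=v_S\big]\le\frac{p(v_S)}{\theta_S}\,P\big[\phi(B)_S=v_S\big].$$

The probabilities $P[\phi(B)_S=v_S]$ sum to at most 1 over $v_S$. So the values with $p(v_S)\le\gamma\theta_S$ contribute at most $\gamma$ to the term of (11) indexed by $S$. The other values contribute at most $P[p(V_S)>\gamma\theta_S]$. ∎

## Appendix B: Proof of Theorem 2

By (5), the relay learns all messages with probability tending to 1. It remains to build a code for phase 2 in which the relay knows them. Let $n$ be the length of that phase, and write

$$a_i=w_{0,i},\qquad b_i=w_{i,0},\qquad \alpha_i=R_{0,i}/\Delta_2,\qquad \beta_i=R_{i,0}/\Delta_2 .$$

Put $U_0=(U_1,\dots,U_m,X_{\mathsf r})$ and

$$\rho_i=\alpha_i+H(U_i\mid Y_i)+2\epsilon\quad(i\in\mathcal B),\qquad \rho_0=H(U_0)-\rho(\mathcal B)-2\epsilon .$$

For small $\epsilon$, condition (6) gives (4) for all nonempty $S\subseteq\mathcal B$, and in particular $\rho_0\ge0$. Inequality (4) also holds for subsets of $\mathcal M$ containing $0$, since then $H(U_S)=H(U_0)$.

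*Random code generation:* Draw independent bins $B_i(a_i,b_i)\subseteq\mathcal U_i^n$ for $i\in\mathcal B$ and $B_0(a,b)\subseteq\mathcal U_0^n$, with inclusion probabilities $2^{-n\rho_i}$ and $2^{-n\rho_0}$. Let $\Pi(a,b)$ be the product of these $m+1$ bins.

Keep the lists $L_i$ of Theorem 1. Let $L_0(\mathbf y_0)$ consist of the tuples $\mathbf v=(\mathbf u_0,\dots,\mathbf u_m)$ with

$$p(\mathbf v\mid\mathbf u_S,\mathbf y_0)\ge2^{-n(H(U_0\mid U_S,Y_0)+\epsilon)}\qquad\text{for all }S\subseteq\mathcal B .$$

At most $2^{n(H(U_0\mid U_S,Y_0)+\epsilon)}$ tuples of this list share a given $\mathbf u_S$.

*Encoding:* The risk of $\mathbf v$ is the minimum, over inputs $\mathbf x_{\mathsf r}$, of the probability that $\mathbf v\notin L_0(\mathbf Y_0)$ or that $\mathbf u_i\notin L_i(\mathbf Y_i)$ for some $i\in\mathcal B$. The relay selects the tuple of least risk in $\Pi(a,b)$ and sends the minimizing input. Ties and empty products are handled as before.

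*Decoding:* Node $i$ looks for the unique $a_i'$ such that $B_i(a_i',b_i)$ meets $L_i(\mathbf y_i)$. Node $0$ looks for the unique $b'$ such that $\Pi(a,b')$ meets $L_0(\mathbf y_0)$.

*Error analysis:* Fix $(a,b)$. Since $U_0$ determines $U_1,\dots,U_m$, (1) shows that a tuple drawn from the product distribution has expected risk tending to zero. By Lemma 7 with $k=m+1$, and by (4) and (1), the expected least risk tends to zero too. As in Theorem 1, node $i$ finds a wrong $a_i'$ with probability at most $2^{-n\epsilon}$. It remains to bound the probability that node $0$ finds a wrong $b'$.

Condition on the event $D$ that the relay selects a given $\mathbf v$, and on the output $\mathbf y_0$. Given $D$, the output is independent of the bins. For $b'\ne b$ and $\mathbf v'\in L_0(\mathbf y_0)$, let

$$S=\{i\in\mathcal B:(b_i',\mathbf u_i')=(b_i,\mathbf u_i)\},$$

which is a proper subset of $\mathcal B$. For $\mathbf v'$ to lie in $\Pi(a,b')$, the event

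$$G=\big\{\mathbf u_0'\in B_0(a,b')\ \text{ and }\ \mathbf u_i'\in B_i(a_i,b_i')\text{ for all }i\in\bar S\big\}$$

must occur. None of these memberships is among the $m+1$ that place $\mathbf v$ in $\Pi(a,b)$. Forcing them can thus only add competitors to $\mathbf v$, so $P[D\mid G]\le P[D]$. (This is an elementary case of Harris's inequality [18].) By Bayes' rule,

$$P[G\mid D]\le P[G]=2^{-n(\rho_0+\rho(\bar S))}.$$

For a given $S$ there are at most $2^{n\beta(\bar S)}$ choices of $b'$ and at most $2^{n(H(U_0\mid U_S,Y_0)+\epsilon)}$ choices of $\mathbf v'$. The probability of a wrong $b'$ is therefore at most $\sum_{S\subsetneq\mathcal B}2^{ne_S}$, where

$$
\begin{aligned}
e_S&=\beta(\bar S)+H(U_0\mid U_S,Y_0)+\epsilon-\rho_0-\rho(\bar S)\\
&=\beta(\bar S)+\rho(S)-I(U_0;U_S,Y_0)+3\epsilon\\
&=\alpha(S)+\beta(\bar S)-F(S)-I(X_{\mathsf r};Y_0\mid U_S)+(2|S|+3)\epsilon .
\end{aligned}
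$$

The last line uses $I(U_0;U_S,Y_0)=H(U_S)+I(X_{\mathsf r};Y_0\mid U_S)$, which holds because $Y_0$ depends on $U_0$ only through $X_{\mathsf r}$. By (7), every $e_S$ is negative for small $\epsilon$. The average error probability tends to zero, so a good sequence of codes exists. ∎
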